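# The Minimax Reward Extrapolation Error in Offline Inverse Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

This work determines how much data is needed to control the *reward extrapolation error* in offline Inverse Reinforcement Learning (IRL). We measure this error by the largest true loss of a policy that the learned reward rates at least as highly as the expert. The learner has $n$ transitions from an optimal expert, $m$ diverse transitions, and realizable reward and dynamics classes of log-cardinalities $L_R$ and $L_T$. Let $H$ be the effective horizon, $C$ the coverability of the environment, and $B$ the concentrability of the expert relative to the diverse data. For classes of at least polynomial size, the minimax error is of order

$$\min\Bigg\{1,\ H\sqrt{\frac{CL_R}{n}}+H\min\bigg\{\sqrt{\frac{CL_T}{n}},\ \Big(\frac{CB^2L_T}{m}\Big)^{1/3}\bigg\}\Bigg\}.$$

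Our bounds match in every parameter, up to the square root of a logarithm in the two terms involving $n$. In the worst case, diverse data can relieve the demonstrations of learning the dynamics, but only at a cube-root rate, and cannot relieve them of learning the reward. The cube root persists when the initial distribution is known and a behavior policy collects the diverse data.

## 1 Introduction

Offline IRL infers a reward from a fixed dataset so that the reward can later guide an agent in the real environment. That agent is free to visit states about which the data say little. Yue et al. (2023) named the resulting difficulty the *reward extrapolation error*: a learned reward may give a wrong account of the task and lead the agent astray. Their algorithm, CLARE, counters it with a conservative reward, a learned dynamics model, and a supply of lower-quality diverse data.

The analysis of CLARE bounds the return of a single policy, so it does not quantify the error of the reward itself. Later theory estimates the set of feasible rewards in tabular problems (Zhao et al., 2024; Lazzati et al., 2024), or studies entropy-regularized estimators and the policies they induce (Zeng et al., 2023; Schlaginhaufen & Kamgarpour, 2026). This leaves a basic question: *"How much expert data and how much diverse data are needed to learn one reward that no policy can exploit?"*

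We answer it for general reward and dynamics classes, with no dependence on the number of states. The answer has three parts.

- **Covering the expert is not enough.** The error grows as $\sqrt C$, where $C$ is the coverability coefficient that measures the difficulty of online exploration.
- **Demonstrations must pay for the reward class.** Error $\epsilon$ requires about $H^2CL_R/\epsilon^2$ expert transitions, even if the dynamics are known.
- **Either dataset can pay for the dynamics class, at different prices.** One needs about $H^2CL_T/\epsilon^2$ expert transitions or about $H^3CB^2L_T/\epsilon^3$ diverse transitions.

The main technical difficulty is that errors in the reward and in the model can hide each other. A wrong reward can excuse an apparently poor expert action by claiming that the better action fails in exactly those states. Our lower bound builds such excuses. Our upper bound limits them by combining a lower-tail average of value functions with a new horizon-free stability inequality for optimal values (Lemma A.4).

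## 2 Preliminaries

**Markov decision process (MDP).** An MDP has a finite state space $\mathcal S$, finite action sets $\mathcal A(s)$, dynamics $T$, reward $R(s,a)\in[0,1]$, initial distribution $\mu$, and discount $\gamma\in(0,1)$. Put $H\doteq1/(1-\gamma)$ and $z=(s,a)$. For a measure $\rho$, write $\rho(f)\doteq\sum_z\rho(z)f(z)$.

The normalized occupancy measure of a stationary policy is $\rho^\pi(z)\doteq(1-\gamma)\sum_t\gamma^t\Pr(z_t=z)$, and its return under a reward $r$ is $J_r(\pi)\doteq\rho^\pi(r)$. For $\theta=(R,T)$, let $V_\theta(s)\in[0,1]$ be the optimal normalized return from $s$.

For nonnegative measures, let $D_{\rm H}^2(p,q)\doteq\sum(\sqrt p-\sqrt q)^2$. For distributions, $D_{\rm TV}\le D_{\rm H}\le\sqrt{D_{\rm KL}}$. The symbols $\lesssim$ and $\gtrsim$ hide universal constants only.

**Offline IRL.** The learner knows finite classes $\mathcal R,\mathcal T$ and numbers $L_R,L_T,B,C\ge1$ with $\log|\mathcal R|\le L_R$ and $\log|\mathcal T|\le L_T$. An *instance* is a tuple $(R,T,\mu,\pi^E,\rho^B)$ such that:

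1. $R\in\mathcal R$ and $T\in\mathcal T$, and the possibly stochastic expert $\pi^E$ maximizes $J_R$.
2. The expert occupancy satisfies $\rho^E\le B\rho^B$, where $\rho^B$ is a distribution on state-actions.
3. The environment has coverability (Xie et al., 2023) at most $C$, that is, $\sum_z\max_\pi\rho^\pi(z)\le C$.

The learner observes $n\ge1$ transitions $(s,a,s')$ from $\rho^E\otimes T$ and $m\ge1$ transitions from $\rho^B\otimes T$, all independent. It outputs a reward $\hat r$, not necessarily in $\mathcal R$. It is given no class for $\mu$, $\pi^E$ or $\rho^B$.

**Reward extrapolation error.** With all returns computed in the true environment, define

$$\mathrm{Err}(r)\doteq\max\big\{J_R(\pi^E)-J_R(\pi):\ J_r(\pi)\ge J_r(\pi^E)\big\}.$$

This is the most one can lose by training on $r$ until the expert's score is reached. It is invariant to positive scaling and potential shaping. If the expert is optimal for $r$, it is the worst true regret of an $r$-optimal policy. Judging only the maximizers of an arbitrary $r$ would not test whether $r$ explains the expert, since any deterministic policy can be encoded as the maximizer of a reward.

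Our upper bound controls the larger quantity

$$\mathrm{Over}(r)\doteq\max_\pi\Big\{\big[J_r(\pi)-J_r(\pi^E)\big]-\big[J_R(\pi)-J_R(\pi^E)\big]\Big\}\ \ge\ \mathrm{Err}(r).$$

If $\mathrm{Over}(r)\le\epsilon$, then the expert is $\epsilon$-optimal for $r$, and every $\delta$-optimal policy for $r$ is $(\delta+\epsilon)$-optimal for $R$.

## 3 Conservative reward learning with posterior ensembles

We first build a reward for each finitely supported prior over instances, and then remove the prior by duality.

***(I) Posterior ensemble.*** Draw independent uniform lengths from $\{0,\dots,n-1\}$ and $\{0,\dots,m-1\}$. Let $\mathcal D$ consist of the prefixes of the two datasets with these lengths. Write $\bar{\mathbb E}\doteq\mathbb E[\,\cdot\mid\mathcal D]$, and let a bar on a measure denote its posterior mean.

***(II) Conservative reward.*** Take a model $\widehat T$ and a set $U$ of state-actions, both determined by $\mathcal D$. Assign a function $F:\mathcal S\to[0,1]$ to each hypothesis $\theta$. Its Bellman gap and its model disagreement are

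$$g(z)\doteq\big(F(s)-(1-\gamma)R(z)-\gamma\widehat TF(z)\big)_+,\qquad h(z)\doteq D_{\rm H}\big(T(\cdot|z),\widehat T(\cdot|z)\big).$$

For parameters $k\ge1$ and $\Lambda>0$, the reward is

$$\hat r\doteq-H\min\{1,\ \mathbf 1_U+\Lambda v\},\qquad v\doteq\mathbf 1_{U^c}\,\bar{\mathbb E}[g^2]+k\,\bar{\mathbb E}[h^2].\tag{1}$$

We use two settings. In each, $\widehat T$ is the conditional law of $s'$ given $z$ under a posterior predictive distribution.

| | Expert-driven | Diverse-driven |
|---|---|---|
| $\widehat T$ predicts | a new expert transition | a new diverse transition |
| $k$ | $1$ | $(Bm/(CL_T))^{1/3}$ |
| $U$ | $\varnothing$ | $\{\bar\rho^E\le8B\bar\rho^B/k\}$ |
| $F$ | $V_\theta$ | Eq. (2) |
| $C/\Lambda^2$ | $(L_R+L_T)/n$ | $L_R/n+kBL_T/m$ |

In the second setting, let $\mathbb E'$ average over $\theta'=(R,T')$ drawn from the posterior given $(\mathcal D,R)$, and put

$$F(s)\doteq\min\big\{\mathbb E'[\alpha(\theta')V_{\theta'}(s)]:\ 0\le\alpha\le k,\ \mathbb E'\alpha=1\big\}.\tag{2}$$

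This is the mean of the lowest $1/k$ fraction of plausible values at $s$. It depends on $\theta$ only through $R$, which is why the demonstrations no longer pay for $\mathcal T$.

***(III) Removing the prior.*** The final learner minimizes the worst-case value of $\mathbb E\,\mathrm{Over}(\hat r)$ over all maps from datasets to $[-H,0]$-valued rewards. These maps form a compact convex set, and the risk is convex and continuous on it. By the minimax theorem (Sion, 1958), the optimal worst-case risk is the supremum of the Bayes risks of finitely supported priors. Averaging (1) over the random lengths cannot increase its risk. It therefore suffices to bound the Bayes risk of (1) uniformly in the prior.

## 4 Theoretical analysis

All proofs are in Appendix A. Define

$$\varepsilon(n,m)\doteq\min\Bigg\{1,\ H\sqrt{\frac{CL_R}{n}}+H\min\bigg\{\sqrt{\frac{CL_T}{n}},\Big(\frac{CB^2L_T}{m}\Big)^{1/3}\bigg\}\Bigg\}.$$

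### 4.1 Bounding the extrapolation error

**Theorem 4.1.** *For all classes $\mathcal R,\mathcal T$ and every instance, the learner of Section 3 satisfies*

$$\mathbb E\,\mathrm{Err}(\hat r)\le\mathbb E\,\mathrm{Over}(\hat r)\lesssim\varepsilon(n,m).$$

***Remarks.*** The guarantee holds for all policies at once, including those that leave the support of both datasets. Only the true environment is assumed to be coverable. The result is statistical, and we make no claim of computational efficiency.

### 4.2 The exchange rate between expert and diverse data

Let $\iota\doteq\log(n+m+B+C)$, and let $c_0$ be a sufficiently large universal constant.

**Theorem 4.2.** *Suppose $\gamma\ge1/2$, $B\ge2$, $C\ge5$ and $L_R,L_T\ge c_0\iota$. There are state-action spaces and classes $\mathcal R,\mathcal T$ on which every learner, possibly randomized and with unbounded output, has an instance with*

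$$\mathbb E\,\mathrm{Err}(\hat r)\gtrsim\varepsilon(n\iota,m).$$

Solving the two bounds for $n$ and $m$ gives the sample complexity.

**Corollary 4.1.** *Under the conditions of Theorem 4.2, let $\epsilon$ be below a small universal constant. Up to constants and a factor $\iota$ in $n$, expected error $\epsilon$ is achievable for all classes of the given sizes if and only if*

$$n\ge\frac{H^2CL_R}{\epsilon^2}\qquad\text{and}\qquad\Big(n\ge\frac{H^2CL_T}{\epsilon^2}\quad\text{or}\quad m\ge\frac{H^3CB^2L_T}{\epsilon^3}\Big).$$

***Remarks.*** Diverse data start to improve the dynamics term only at $m\approx B^2n^{3/2}/\sqrt{CL_T}$.

To see where $\epsilon^{-3}$ comes from, fix $H$, $B$ and $C$. In the hard instance the expert visits a region with probability about $\epsilon$. The region has about $1/\epsilon$ cells, and a risky action is harmful in one of them. The expert takes that action equally often in every cell, because in the harmful cell the safe action is broken on a hidden $\epsilon$ fraction of the states. The evidence for this in the diverse data has probability about $\epsilon^3$.

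That instance uses an unknown $\mu$ and a freely chosen $\rho^B$. The cube root needs neither.

**Theorem 4.3.** *Let $\gamma=1/2$, $B=2$, $C=5$ and $L_R,L_T\ge c_0\iota$. There are classes on which every learner has an instance with*

$$\mathbb E\,\mathrm{Err}(\hat r)\gtrsim\min\Big\{1,\ \frac{L_T}{n\iota},\ \Big(\frac{L_T}{m}\Big)^{1/3}\Big\},$$

*even if $\mu$ is known and $\rho^B$ is the occupancy measure of a stationary behavior policy started from $\mu$.*

***Remarks.*** In this more restricted model, the cube-root term is unavoidable whenever $n\iota\le L_T^{2/3}m^{1/3}$. This includes the case where the demonstrations are too few to learn the dynamics at all. We do not determine the restricted model's rate for larger $n$. All our hard instances have large state spaces and many optimal policies.

## 5 Related work

**Offline IRL.** The setting and the notion of reward extrapolation come from Yue et al. (2023). Their return bound contains the total variation distance between the empirical and true expert occupancies, which need not be small in large spaces. Zhao et al. (2024) and Lazzati et al. (2024) estimate feasible reward sets with sample sizes polynomial in the number of states. A feasible set contains the zero reward, so it does not by itself select a reward that is safe to optimize. Zeng et al. (2023) analyze maximum likelihood with a conservative model. Schlaginhaufen & Kamgarpour (2026) prove fast rates for entropy-regularized IRL with linear rewards and access to the MDP. We know of no earlier minimax rate for a single reward that must be valid against all policies.

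**Offline imitation learning.** Chang et al. (2021) learn a policy while covering only the expert, with error terms of order $n^{-1/2}$ and $m^{-1/2}$ for their model classes. Joshi et al. (2025) imitate an optimal expert at rate $L_R/n$ in contextual bandits. Neither guarantee involves coverability. Theorems 4.2 and 4.3 show that such rates do not carry over to reward learning in MDPs. Disagreement and uncertainty penalties like those in (1) were used by Brantley et al. (2020) and Yu et al. (2020).

**Reward hacking and abstention.** Skalse et al. (2022) define hacking through reversed policy comparisons, and Laidlaw et al. (2025) define it relative to a reference policy. Our $\mathrm{Err}$ is a quantitative version with the expert as reference. The square-root balance between penalizing good actions and missing bad ones parallels selective prediction under distribution shift (Goldwasser et al., 2020; Goel et al., 2026).

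**Proof techniques.** We use the information bound for Bayesian prediction (Yang & Barron, 1999), decoupling under coverability in the spirit of Xie et al. (2023), and conditional value-at-risk (Rockafellar & Uryasev, 2000). Lemma A.4 is proved by the Bellman function method of harmonic analysis (Nazarov & Treil, 1996). The lower bounds use the standard second-moment method. Foster et al. (2022) also hide a planted set of states to prove lower bounds in offline RL.

## 6 Conclusion

This paper determines the minimax reward extrapolation error of model-based offline IRL up to a logarithmic factor. A reward that no policy can exploit is learnable in large state spaces, at a cost governed by coverability. Diverse data substitute for demonstrations only in the dynamics term, and at a cube-root rate. Efficient learners, suboptimal experts, and the full rate for a known initial distribution remain open.

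## Appendix A Proofs

We work with unnormalized occupancies $d^\pi\doteq H\rho^\pi$. Write $d^\pi_{T,s}$ for the occupancy under dynamics $T$ from state $s$. Every nonnegative solution of the Bellman flow equations is the occupancy of a stationary policy (Syed et al., 2008).

### A.1 Proof of Theorem 4.1

Add two terminal symbols $\top$ and $\bot$. Let $P_\theta(\cdot|z)$ put mass $\gamma T(\cdot|z)$ on $\mathcal S$, mass $(1-\gamma)R(z)$ on $\top$, and the rest on $\bot$. A *potential* is a function $F:\mathcal S\to[0,1]$, extended by $F(\top)=1$ and $F(\bot)=0$. A function of states is evaluated at $z=(s,a)$ through $s$.

For a potential $F$, and for any $f$ vanishing on the terminal symbols, the flow equations give

$$d^\pi(F-P_\theta F)=\mu(F)-J_R(\pi),\qquad d^\pi(f-P_\theta f)=\mu(f).\tag{3}$$

Also $V_\theta\ge P_\theta V_\theta$, with equality on the support of $d^E$.

Put $\nu_{T,s}(z)\doteq\max_\pi d^\pi_{T,s}(z)$. One policy maximizes the visits to $z$ from all starting states at once, so

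$$\sum_s\mu(s)\|\nu_{T,s}\|_1\le HC.\tag{4}$$

The first lemma bounds the unpenalized loss in the true model using the occupancies of other models.

**Lemma A.1.** *Fix $\theta=(R,T)$, a potential $F$, a function $c\ge0$, and a distribution $\lambda$ over dynamics $T'$. Define*

$$W(s)\doteq\Big(\max_\pi d^\pi_{T,s}\big(F-P_\theta F-\min\{1,c\}\big)\Big)_+,$$

*and, pointwise in $z$, let $\bar h\doteq\mathbb E_\lambda D_{\rm H}(T,T')$ and $u\doteq(F-P_\theta F+2\bar h-c)_+$. Then $W(s)\le\min\{1,\ 2\,\mathbb E_\lambda\nu_{T',s}(u)\}$.*

*Proof.* By (3), $W\le1$. Let $Y_{T'}(s)\doteq\min\{1,\max_\pi d^\pi_{T',s}(u)\}$ and $Y\doteq\mathbb E_\lambda Y_{T'}$. It suffices to prove $W\le2Y$.

Suppose $\delta\doteq\max(W-2Y)>0$ is attained at $s$. Then $W(s)>0$. Let $z=(s,a)$ be an optimal first step in the definition of $W(s)$. By (3), $W(s)\le1-\min\{1,c(z)\}$, so $c(z)<1$. With $t\doteq\gamma TY(z)$, it follows that

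$$W(s)\le u(z)-2\bar h(z)+\gamma TW(z)\le u(z)-2\bar h(z)+\min\{1,2t\}+\gamma\delta.$$

We have $u(z)<1$, since otherwise $Y(s)=1$. Hence, at $z$,

$$Y_{T'}(s)\ge\min\{1,u+\gamma T'Y_{T'}\}\ge u+(1-u)\gamma T'Y_{T'}.$$

Replacing $T'$ by $T$ in the last expression costs at most $D_{\rm H}(T,T')$. Averaging gives $Y(s)\ge u+(1-u)t-\bar h$. Finally, $u+\min\{1,2t\}\le2u+2(1-u)t$, as one checks for $t\le1/2$ and for $t>1/2$. Thus $W(s)\le2Y(s)+\gamma\delta$, a contradiction. ∎

Now fix a prior. For $X\in\{R,T,\theta\}$, let $p_X^E$, $p_X^B$, $d_X$ and $\mu_X$ be the conditional means of $\rho^E\otimes T$, $\rho^B\otimes T$, $d^E$ and $\mu$ given $(\mathcal D,X)$. Barred symbols condition on $\mathcal D$ alone. Put $L_\theta\doteq L_R+L_T$. By linearity, $d_\theta$ is an occupancy for $(T,\mu_\theta)$ supported on optimal actions.

**Lemma A.2.** *The following hold:*

$$\mathbb ED_{\rm H}^2(p_X^E,\bar p^E)\le\frac{L_X}n,\qquad\mathbb ED_{\rm H}^2(p_X^B,\bar p^B)\le\frac{L_X}m,\qquad\mathbb ED_{\rm H}^2(p_\theta^B,p_R^B)\le\frac{L_T}m.$$

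*For a fresh initial state $s\sim\mu$, we also have $\Pr(\mu_X(s)>2\bar\mu(s))\le4H\sqrt{L_X/n}$.*

*Proof.* The quantity $\mathbb ED_{\rm KL}(p_X^E\|\bar p^E)$ is the mutual information between $X$ and the next expert transition, given $\mathcal D$. By the chain rule, its sum over the $n$ possible expert prefix lengths is at most $L_X$. This proves the first bound. The other two follow in the same way, conditioning also on $R$ for the third.

The flow equations express $\mu$ as $H$ times the law of $s$, minus $\gamma H$ times the law of $s'$, in an expert transition. Thus $D_{\rm TV}(\mu_X,\bar\mu)\le2HD_{\rm TV}(p_X^E,\bar p^E)$. The last probability is at most $2\,\mathbb ED_{\rm TV}(\mu_X,\bar\mu)$, and Jensen's inequality finishes the proof. ∎

We will also use a consequence of the triangle and data-processing inequalities:

$$\rho\big(D_{\rm H}^2(T,T')\big)=D_{\rm H}^2(\rho\otimes T,\rho\otimes T')\le4D_{\rm H}^2(\rho\otimes T,\rho'\otimes T').\tag{5}$$

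**Lemma A.3.** *Suppose $F$ is determined by $(\mathcal D,X)$, where $X\in\{R,\theta\}$. For a fresh $s\sim\mu$, let $G$ be the event that $\mu_X(s)\le2\bar\mu(s)$ and $\mu_\theta(s)\le2k\bar\mu(s)$. Then the reward (1) satisfies*

$$\mathbb E\,\mathrm{Over}(\hat r)\le\mathbb E\bar d(U)+\Lambda\,\mathbb E\bar d(v)+\mathbb E\mu(V_\theta-F)+3\Pr(G^c)+\frac{100HC}{\Lambda}.$$

*Proof.* Take $c=\mathbf 1_U+\Lambda v$ in Lemma A.1. By (3),

$$\mathrm{Over}(\hat r)\le d^E(c)+\mu(V_\theta-F)+\mu(W).$$

Since $c$ is determined by $\mathcal D$, we have $\mathbb Ed^E(c)=\mathbb E\bar d(c)$. It remains to bound $\mathbb E\mu(W)=\mathbb EW(s)$.

The event $G^c$ and the pairs $(\mathcal D,s)$ with $\Pr(G|\mathcal D,s)<1/2$ together have probability at most $3\Pr(G^c)$. On them we use $W\le1$.

For any other pair, let $\mathbb E_*\doteq\mathbb E[\,\cdot\mid\mathcal D,s,G]$. By Bayes' rule, the laws of $X$ and $\theta$ under $\mathbb E_*$ have densities at most $4$ and $4k$ relative to their posteriors given $\mathcal D$. Apply Lemma A.1 with $\lambda$ the law of $T$ under $\mathbb E_*$. Since $F-P_\theta F\le g+h$, $g\le1$ and $\bar h\le h+\mathbb E_*h$,

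$$u\le(\zeta-\Lambda v)_+,\qquad\text{where }\ \zeta\doteq g\mathbf 1_{U^c}+3h+2\,\mathbb E_*h.$$

The function $g$ is determined by $(\mathcal D,X)$. Therefore

$$\mathbb E_*\zeta^2\le2\cdot\mathbf 1_{U^c}\mathbb E_*g^2+50\,\mathbb E_*h^2\le200v.$$

Using $(x-y)_+\le x^2/(4y)$, we get $\mathbb E_*u(z)\le50/\Lambda$ for every $z$. (If $v(z)=0$, then $\zeta(z)=0$ almost surely.) The measure $\mathbb E_\lambda\nu_{T',s}$ is fixed given $(\mathcal D,s)$, so

$$\mathbb E_*W(s)\le\frac{100}{\Lambda}\,\mathbb E_*\|\nu_{T,s}\|_1.$$

Multiply by $\Pr(G|\mathcal D,s)$, average, and apply (4). ∎

The last lemma says that the amount by which one optimal value exceeds another changes little along optimal trajectories. Its constant does not depend on $H$.

**Lemma A.4.** *Let $\theta=(R,T)$, $\theta'=(R,T')$ and $\Delta\doteq(V_\theta-V_{\theta'})_+$. If $d$ is an occupancy under $T$ supported on $\theta$-optimal actions, then*

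$$\sum_{z=(s,a)}d(z)\sum_xP_\theta(x|z)\big(\Delta(x)-\Delta(s)\big)^2\le2080\;d\big(D_{\rm H}^2(T,T')\big).$$

*Proof.* Write $V=V_\theta$, $\psi\doteq2-V^2\in[1,2]$ and $\Psi\doteq\Delta^2/\psi$. Fix $z=(s,a)$ in the support of $d$. Let $P$ and $\mathrm{Var}$ denote the mean and variance under $P_\theta(\cdot|z)$, and let $P'$ denote the mean under $P_{\theta'}(\cdot|z)$. Put $\kappa\doteq D_{\rm H}(T(\cdot|z),T'(\cdot|z))$ and $t\doteq\Delta(s)/\psi(s)\in[0,1]$.

We have the identity $\Psi=2t\Delta-t^2\psi+(\Delta-t\psi)^2/\psi$. Since $PV=V(s)$, we also have $P\psi=\psi(s)-\mathrm{Var}\,V$. Hence

$$P\Psi-\Psi(s)=2t\big(P\Delta-\Delta(s)\big)+Q,\qquad Q\doteq t^2\,\mathrm{Var}\,V+P\frac{(\Delta-t\psi)^2}{\psi}.\tag{6}$$

Next, $\Delta-\Delta(s)=(\Delta-t\psi)+t(\psi-\psi(s))$ and $|\psi-\psi(s)|\le2|V-V(s)|$. These give

$$P\big(\Delta-\Delta(s)\big)^2\le8Q.\tag{7}$$

Let $Y\doteq V-\Delta=\min\{V_\theta,V_{\theta'}\}$. If $t>0$, then $Y(s)=V_{\theta'}(s)\ge P'Y$, so

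$$P\Delta-\Delta(s)=Y(s)-PY\ge(P'-P)Y\ge-2\kappa\sqrt{\mathrm{Var}\,Y}-\kappa^2.$$

For the last step, write $P'-P=2\sqrt P(\sqrt{P'}-\sqrt P)+(\sqrt{P'}-\sqrt P)^2$, apply this to $Y-PY$, and use Cauchy–Schwarz.

By (7), $t\sqrt{\mathrm{Var}\,Y}\le t\sqrt{\mathrm{Var}\,V}+\sqrt{\mathrm{Var}\,\Delta}\le4\sqrt Q$. Whether or not $t>0$, Eq. (6) now yields

$$P\Psi-\Psi(s)\ge Q-16\kappa\sqrt Q-2\kappa^2\ge Q/2-130\kappa^2.$$

The function $\Psi$ is nonnegative and vanishes on the terminal symbols. By (3), the left side has a nonpositive sum against $d$. Thus $d(Q)\le260\,d(\kappa^2)$, and (7) completes the proof. ∎

We now prove the theorem. The zero reward has $\mathrm{Over}\le1$, so we may assume that each bound to be proved is at most $1$.

**The expert-driven setting.** Apply Lemma A.3 with $X=\theta$. Lemma A.2 and (5) give $\mathbb E\bar d(h^2)\le4HL_T/n$. The true Bellman gap vanishes on the support of $d_\theta$, so $g\le h+\mathbf 1\{d_\theta=0\}$. Moreover,

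$$\mathbb E\bar d(\{d_\theta=0\})\le\mathbb ED_{\rm H}^2(d_\theta,\bar d)\le HL_\theta/n.$$

Hence $\mathbb E\bar d(v)\lesssim HL_\theta/n$. Also $\Pr(G^c)\le4H\sqrt{L_\theta/n}$. With the stated $\Lambda$,

$$\mathbb E\,\mathrm{Over}(\hat r)\lesssim H\sqrt{C(L_R+L_T)/n}.\tag{8}$$

**The diverse-driven setting.** If $m<Bn$, then $(CB^2L_T/m)^{1/3}\ge\min\{1,\sqrt{CL_T/n}\}$, and (8) suffices. So assume $m\ge Bn$. Since the target bound is at most $1$, we have $k\ge1$.

Put $\epsilon_R\doteq HL_R/n$, $\epsilon_T\doteq HBL_T/m$ and $\beta_X\doteq HB\,\mathbb E[\rho^B|\mathcal D,X]$. Then $d_X\le\beta_X$, $\|\bar\beta\|_1=HB$ and $U=\{\bar d\le8\bar\beta/k\}$. Lemma A.2 and (5) give

$$\mathbb ED_{\rm H}^2(d_R,\bar d)\le\epsilon_R,\qquad\mathbb ED_{\rm H}^2(\beta_\theta,\bar\beta)\le\epsilon_R+\epsilon_T,\tag{9}$$

$$\mathbb E\bar d(h^2)\le4\epsilon_T,\qquad\mathbb Ed_\theta(h^2)\le4\epsilon_T,\qquad\mathbb E\,\mathbb E'd_\theta\big(D_{\rm H}^2(T,T')\big)\le16\epsilon_T.\tag{10}$$

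The middle bound in (10) uses $\mathbb Ed_\theta(h^2)=\mathbb Ed_T(h^2)$. The last uses the triangle inequality through $p_R^B$. We apply Lemma A.3 with $X=R$ and bound its terms in three steps.

*Step 1: the gap under the true expert.* With $\alpha$ ranging as in (2), define

$$\Phi(x)\doteq\max_\alpha\mathbb E'\big[\alpha\,(V_\theta(x)-V_{\theta'}(x))_+\big],\qquad e\doteq P_\theta\Phi-\Phi.$$

Since $\mathbb E'\alpha^2\le k$, Cauchy–Schwarz gives $(\Phi(x)-\Phi(s))^2\le k\,\mathbb E'(\Delta(x)-\Delta(s))^2$. Lemma A.4 and (10) then imply

$$\mathbb Ed_\theta(e^2)\lesssim k\epsilon_T.\tag{11}$$

The function $V_\theta-\Phi$ is the lower-tail average (2) of $\min\{V_\theta,V_{\theta'}\}$. Thus $V_\theta-\Phi\le F$. By (3), (11) and $\|d_\theta\|_1=H$,

$$\mathbb E\mu(V_\theta-F)\le\mathbb E\mu_\theta(\Phi)=-\mathbb Ed_\theta(e)\lesssim\sqrt{Hk\epsilon_T}.\tag{12}$$

Call $\theta$ *low at $s$* if $V_\theta(s)$ is strictly below the smallest $1/k$-quantile of $V_{\theta'}(s)$. Given $(\mathcal D,R)$, this has probability at most $1/k$.

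If $\theta$ is not low at $s$, truncation at $V_\theta(s)$ leaves the lower tail unchanged, so $F(s)=V_\theta(s)-\Phi(s)$. If also $d_\theta(s,a)>0$, then at $(s,a)$

$$F-P_\theta F\le(V_\theta-\Phi)-P_\theta(V_\theta-\Phi)=e,$$

and therefore $g\le|e|+h$. Let $d_R^+(z)\doteq\mathbb E[d_\theta(z)\mathbf 1\{\theta\text{ not low at }s\}\mid\mathcal D,R]$. Since $g$ is determined by $(\mathcal D,R)$, we obtain $\mathbb Ed_R^+(g^2)\lesssim k\epsilon_T$.

*Step 2: the gap under the posterior mean expert.* Use $x\le2y+2(\sqrt x-\sqrt y)^2$ twice, together with $d_\theta\le\beta_\theta$ on the low event. Pointwise,

$$\bar d\le2d_R^++\frac{4\bar\beta}k+\xi,$$

where

$$\xi\doteq2\big(\sqrt{\bar d}-\sqrt{d_R}\big)^2+4\,\mathbb E\Big[\big(\sqrt{\beta_\theta}-\sqrt{\bar\beta}\big)^2\Bigm|\mathcal D,R\Big].$$

Outside $U$, the term $4\bar\beta/k$ is less than $\bar d/2$, so $\bar d\le4d_R^++2\xi$. By (9), $\mathbb E\|\xi\|_1\lesssim\epsilon_R+\epsilon_T$. Using $g\le1$, Step 1 and (10), we conclude that

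$$\mathbb E\bar d(v)\lesssim\epsilon_R+k\epsilon_T,\qquad\bar d(U)\le8HB/k.\tag{13}$$

*Step 3: the initial state.* For state marginals, $\mu_\theta(s)\le d_\theta(s)\le\beta_\theta(s)$. So $\mu_\theta(s)>2k\bar\mu(s)$ forces either $\bar\mu(s)<2\bar\beta(s)/k$ or $\beta_\theta(s)>4\bar\beta(s)$. The first event has probability at most $2HB/k$. The second has probability at most $4\,\mathbb ED_{\rm H}^2(\beta_\theta,\bar\beta)$. With Lemma A.2 and (9),

$$\Pr(G^c)\lesssim\sqrt{H\epsilon_R}+HB/k+\epsilon_R+\epsilon_T.\tag{14}$$

Insert (12)–(14) into Lemma A.3, noting that $\epsilon_R,\epsilon_T\le1$. With the stated $\Lambda$ and $k$,

$$\mathbb E\,\mathrm{Over}(\hat r)\lesssim\frac{HB}k+\sqrt{HC(\epsilon_R+k\epsilon_T)}\lesssim H\sqrt{\frac{CL_R}n}+H\Big(\frac{CB^2L_T}m\Big)^{1/3}.$$

Taking the better setting and applying Step (III) of Section 3 proves the theorem. ∎

### A.2 Proof of Theorem 4.2

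We give one construction for the reward term and one for the dynamics term, and use whichever gives the larger bound.

**A common environment.** Let $A\doteq\lfloor C/5\rfloor$. For an integer $q\ge2$, put

$$K\doteq Aq,\qquad\eta\doteq\tfrac1{16}\min\{1,H/q\},\qquad\text{so that}\quad\frac{\eta}{KH}\le\frac1{16Aq^2}.\tag{15}$$

Let $\Sigma$ be a finite set of labels. There are three kinds of states.

- *Outcomes* $y\in\{0,1\}^K$ are absorbing and have one action.
- *Items* $(i,\sigma)\in\mathbb Z_K\times\Sigma$ are grouped into cells by $i$. The action *safe* leads to a uniform outcome. The action *risky* leads to an outcome uniform on $\{y_i=0\}$.
- *Hubs* form a second copy of $\mathbb Z_K\times\Sigma$. At hub $(i,\sigma)$, the action *skip* leads to a uniform hub. For $t=1,\dots,A$, the action *pick $t$* leads to item $(i+t,\sigma)$.

The reward $R_i$ equals $y_i$ on outcomes and $1/2$ elsewhere. When $R_i$ is true, we allow up to half of the items in cell $i$ to be *broken*, meaning that safe behaves like risky there.

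Hubs and unbroken items have value $1/2$. There are only two kinds of suboptimal action. One is picking a broken item. The other is playing risky at an unbroken item of cell $i$, where the Bellman gap $V_\theta-P_\theta V_\theta$ equals $\gamma/2$.

The initial distribution puts mass $1/2$ uniformly on hubs, at most $\eta$ on items, and the rest uniformly on outcomes. Hubs contribute at most $(A+1)/2$ to the coverability, and items at most $A+2\eta/H$. Outcomes contribute at most $2$, since every way of entering them has density at most $2$ relative to the uniform law. The total is at most $5A\le C$.

Below, masses refer to $d^E$ summed over labels. All our experts have the following two properties.

1. Each pair of a hub index and a pick action has mass $\eta/(KA)$. Its label is uniform if it leads to a cell other than $i$, and otherwise has density at most $2$ relative to uniform.
2. In every cell other than $i$, risky has mass at least $\gamma\eta/K$, with a uniform label.

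The total pick mass is $\eta$, so the hub occupancy is uniform with total mass $H(1/2-\gamma\eta)\ge7H/16$. At each hub, picks use at most $2\eta/(K|\Sigma|)$. This leaves at least $3H/(8K|\Sigma|)$ for skip, so property 1 is feasible.

**Lemma A.5.** *Every reward $r$ determines a set $\mathcal I(r)$ of at least $K/2$ cells with the following property. In any instance as above whose true cell $i$ lies in $\mathcal I(r)$, we have $\mathrm{Err}(r)\ge\eta/64$.*

*Proof.* For a cell $l$, define a signed measure $\phi_l$ as follows. It moves one unit of mass from skip to the picks leading to cell $l$, evenly over the $A|\Sigma|$ hubs that have such a pick. It adds mass $\gamma$ evenly to the risky actions of cell $l$, and mass $\gamma^2H$ evenly to $\{y_l=0\}$. This measure does not depend on the instance, and differences $\phi_l-\phi_{l'}$ preserve the flow equations.

Let $\mathcal I(r)$ contain the $\lceil K/2\rceil$ cells with the largest scores $\phi_l(r)$, and let $i^*$ be a cell with the largest score. For $i\in\mathcal I(r)$, put

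$$d\doteq d^E+\frac\eta K\sum_{l\ne i}\Big(\frac{\phi_i+\phi_{i^*}}2-\phi_l\Big).$$

Properties 1 and 2 make $d$ nonnegative on picks and items, and hence on outcomes. Each skip loses at most $\eta/(A|\Sigma|)\le H/(16K|\Sigma|)$. Thus $d$ is an occupancy.

At least half of the cells $l\ne i$ score no higher than $i$, and none scores higher than $i^*$. Therefore $d(r)\ge d^E(r)$. On the other hand, $d$ plays risky at unbroken items of cell $i$ with mass at least $\frac12\cdot\frac{\gamma\eta(K-1)}{2K}\ge\gamma\eta/8$. By (3), its regret is at least $\gamma^2\eta/16\ge\eta/64$. ∎

Suppose that, for each $i$, the data law given the true cell $i$ is within total variation $1/4$ of a reference law not depending on $i$. For uniform $i$, we then have $\Pr(i\in\mathcal I(\hat r))\ge1/2-1/4$. Consequently,

$$\mathbb E\,\mathrm{Err}(\hat r)\ge\eta/256.\tag{16}$$

**The reward term.** Use one label, no broken items, and no initial mass on items. The expert plays safe in cell $i$ and risky in all other cells. The reference policy has the same picks and plays risky everywhere.

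We bound the squared Hellinger distance between their normalized occupancies. Items contribute at most $2\eta/(KH)$. On each outcome, the two occupancies differ by at most $2^{-K}\eta/K$ and both are at least $2^{-K-1}$. So outcomes contribute at most $(\eta/K)^2$. By (15), the total is at most $1/(4Aq^2)$.

Now take $N$ disjoint copies of this environment, each with initial weight $1/N$ and its own independent uniform true cell. Then $|\mathcal R|=K^N$, $|\mathcal T|=1$, and the coverability is unchanged. The pointwise maximum of all expert occupancies $\rho^E$ has mass at most $2$. Normalizing it gives a valid $\rho^B$ that is the same in all instances.

Replacing the expert by the reference policy in one copy changes the data law by at most $\sqrt{n/(4Aq^2N)}$ in total variation. This is at most $1/4$ for

$$q=\Big\lceil\max\big\{2,\ 2\sqrt{n/(AN)}\big\}\Big\rceil.$$

So in each copy, the true cell belongs to that copy's set $\mathcal I(\hat r)$ with probability at least $1/4$. The modification of Lemma A.5 can be made in all such copies at once, and (16) follows.

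For every $N\ge1$, we have $\log K\le c_1\iota$ with a universal $c_1$. We may therefore take $N=\lfloor L_R/(c_1\iota)\rfloor\ge1$, which gives

$$\mathbb E\,\mathrm{Err}(\hat r)\gtrsim\min\Big\{1,\ H\sqrt{CL_R/(n\iota)}\Big\}.$$

**The dynamics term.** We need a second-moment bound.

**Lemma A.6.** *Consider independent samples, each with a visible part $w$ and a label. Under $\mathbb P_0$, all label coordinates are independent and uniform given $w$. Under $\mathbb P_j$, for $j=1,\dots,N$, only the conditional law of coordinate $j$ changes, and its chi-squared divergence from uniform is $\chi^2(w)$. Let $Z\doteq\sum_t\log(1+\chi^2(w_t))$, summed over the samples. If $N>16$ and $8\,\mathbb EZ\le\log(N/16)$, then*

$$D_{\rm TV}\Big(\frac1N\sum_j\mathbb P_j,\ \mathbb P_0\Big)\le\frac14.$$

*Proof.* Given all visible parts, the $N$ likelihood ratios are independent under $\mathbb P_0$, with mean $1$ and second moment $e^Z$. The conditional total variation is thus at most $\frac12\sqrt{e^Z/N}$. This is at most $1/8$ unless $Z>\log(N/16)$, which has probability at most $1/8$ by Markov's inequality. ∎

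Put $\ell\doteq\lceil Bq\rceil+1$, $N\doteq\lfloor e^{L_T}/K\rfloor$ and $\Sigma\doteq\{0,\dots,\ell-1\}^N$. Instance $(i,j)$ has reward $R_i$, and its broken items are those of cell $i$ with $\sigma_j=0$. Hence $|\mathcal R|=K$ and $|\mathcal T|=KN$.

Every cell receives initial mass $\eta/K$. In cell $i$ this mass is uniform on the broken items, and elsewhere it is uniform on the whole cell. The expert's picks into cell $i$ are uniform on the unbroken items. At each item, its safe mass equals the inflow from hubs, and its risky mass equals the initial mass. This expert is optimal and has properties 1 and 2.

To define $\rho^B$, start from $\rho^E$ and raise every risky entry to $\ell\eta/(KH|\Sigma|)$. The total mass becomes

$$1+(\ell-1)\eta/H\le1+B/8\le B.$$

Divide by $B$, and place the remaining probability on an additional unreachable absorbing state. Then $\rho^E\le B\rho^B$.

Neither dataset contains a broken safe action. Next states are therefore generated by a kernel common to all instances and can be ignored. Take the visible part of a sample to be its state-action pair with the label erased. For each dataset, its law is the same in all instances. This includes outcomes, because the safe and risky masses of each cell do not depend on $(i,j)$.

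Given the visible part, only $\sigma_j$ can be non-uniform. This happens in three cases.

- For risky in cell $i$, $\chi^2=\ell-1$ in the expert data and $\chi^2=0$ in the diverse data.
- For safe in cell $i$, and for picks into cell $i$, $\chi^2=1/(\ell-1)$.
- For skip at a hub index with access to cell $i$, $\chi^2=(x/x')^2/(\ell-1)$. Here $x$ is the mass of its pick into cell $i$, and $x'\ge x$ is its skip mass. Since $x'(x/x')^2\le x$, these skips contribute no more to the mean of $\chi^2$ than the picks do.

The risky, safe and pick events above each have $\rho^E$-probability at most $\eta/(KH)$. The probabilities of safe, pick and skip are divided by $B$ in the diverse data. By (15),

$$\mathbb EZ\le\frac{n(\log\ell+3)}{16Aq^2}+\frac{3m}{16AB^2q^3}.$$

Choose

$$q=\Bigg\lceil\max\bigg\{2,\ c_2\sqrt{\frac{n\iota}{AL_T}},\ c_2\Big(\frac m{AB^2L_T}\Big)^{1/3}\bigg\}\Bigg\rceil.$$

Then $\log\ell$ and $\log K$ are $O(\iota+\log c_2)$. Taking $c_2$ large, and then $c_0$ large, ensures that $8\,\mathbb EZ\le L_T/2\le\log(N/16)$ and $\log K\le L_R$.

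Draw $(i,j)$ uniformly. Lemma A.6 applies for each $i$ with the same $\mathbb P_0$, so (16) gives

$$\mathbb E\,\mathrm{Err}(\hat r)\gtrsim\min\bigg\{1,\ H\sqrt{\frac{CL_T}{n\iota}},\ H\Big(\frac{CB^2L_T}m\Big)^{1/3}\bigg\}.$$

This completes the proof. ∎

### A.3 Proof of Theorem 4.3

We modify the last construction so that the expert's own choices replace the initial mass on items. Take $\gamma=1/2$, $A=1$ and $K=\ell=q$, so that $\eta=1/(8q)$.

Add absorbing states $s_+$ and $s_-$, with rewards $1$ and $0$, and *lottery* states $(\sigma^1,\dots,\sigma^K)\in\Sigma^K$. The known initial distribution puts mass $1/2$ on hubs, $1/4$ on lotteries and $1/4$ on outcomes, uniformly within each kind.

In instance $(i,j)$, let $b\doteq\mathbf 1\{\sigma^i_j=0\}$. A lottery has two actions.

- *Stay* leads to a uniform outcome.
- *Go* leads to each item $(l,\sigma^l)$ with probability $1/(2K)$, and to $s_\pm$ with probability $1/4\pm b/(8q)$.

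A broken item has value $1/4$, so the shift toward $s_+$ exactly offsets it. Both actions are therefore optimal at every lottery. The coverability contributions of hubs, lotteries, items, outcomes and $s_\pm$ are at most $1$, $1/4$, $1$, $2$ and $1/2$, which sum to less than $5$.

The expert acts as before at hubs, and goes exactly when $b=1$. At each item, its safe mass is the inflow from hubs and its risky mass is the inflow from lotteries. The latter is $\gamma/(8qK)=\gamma\eta/K$ per cell. It is uniform on the broken items in cell $i$, and uniform on all items in every other cell. So the expert is optimal, properties 1 and 2 hold, and the proof of Lemma A.5 applies unchanged.

The behavior policy is defined in the same way, except that it goes with probability $1/2$ at every lottery. Then $\rho^E\le2\rho^B$ on all non-absorbing pairs, and hence also on absorbing states.

Include in the visible part of a go sample whether it led to $s_+$, to $s_-$, or to a given cell. For each dataset, the law of the visible part is again the same in all instances. For lottery samples, only the coordinate $\sigma^i_j$ can be non-uniform. The new contributions to $Z$ are as follows.

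- An expert go has probability $O(1/q)$ and $\chi^2=q-1$.
- An expert stay has $\chi^2=1/(q-1)$.
- A behavior go that ends in $s_\pm$ has $\chi^2\lesssim q^{-2}\,\mathrm{Var}(b)\le q^{-3}$.

The behavior policy's risky samples have uniform labels, and all other contributions are bounded as in Appendix A.2. Hence

$$\mathbb EZ\lesssim\frac{n\log q}{q}+\frac m{q^3}.$$

Choose $q=\lceil\max\{2,\ c_3n\iota/L_T,\ c_3(m/L_T)^{1/3}\}\rceil$, with $c_3$ large and then $c_0$ large. Lemma A.6 and (16) give $\mathbb E\,\mathrm{Err}(\hat r)\gtrsim1/q$, which is the claimed bound. ∎
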